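# The exact order of differentiability of Student probability functions with convex polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth a probability function must be when the random vector has a multivariate Student law and the constraint is a single inequality, convex and polynomial of degree at most $d$ in the random vector, with smooth coefficients and a Slater point. For each constraint polynomial at the trial point, we compute the exact worst-case order of smoothness over all such families passing through it. Explicit three-parameter examples give the matching obstruction. For this class, the second-order condition of van Ackooij and Malick asks for $\nu>3d+2$ degrees of freedom. We show that $\nu>d$ always suffices, and that the exact threshold is governed by the growth of the polynomial along a flag of subspaces. For Gaussian vectors and analytic coefficients, we obtain the optimal Gevrey order $1+d/4$.

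## 1 Introduction

A constraint $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and a random vector $\xi\in\mathbb R^m$ give rise to the probability function
$$\varphi(x):=\mathbb P[g(x,\xi)\le 0]. \tag{1}$$
It measures the reliability of the decision $x$ in chance-constrained optimization; see [7]. The number of its derivatives determines which optimization methods can be justified.

Classical differentiability results assume that $M(x)=\{z:g(x,z)\le0\}$ is compact [9]. For $g$ convex in $z$, van Ackooij and Henrion [11] replaced compactness by a growth condition. First-order conditions of this kind were later extended to nonsmooth and set-valued data [5, 13], and sufficient conditions for a Lipschitz gradient are developed in [10].

The closest work is that of van Ackooij and Malick [12], who prove second-order differentiability under growth conditions on $\nabla_xg$ and $\nabla^2g$. Polynomial constraints always meet their conditions for the Gaussian law. For a Student law with $\nu$ degrees of freedom and a general family of degree $d$ in $z$, their condition reads $\nu>3d+2$.

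In this work, we find exactly how far this result can be improved for polynomial constraints, at every order of differentiability. Fix a convex polynomial $p=g(\bar x,\cdot)$ with a Slater point, and an even degree bound $d$. Apart from an explicit list of quadratic cases, in which no smoothness is lost, the worst-case order of $\varphi$ near $\bar x$ is
$$\min\left\{\frac{2(\nu+r)}{d},\ \frac{2(\nu+\tau)}{d-1}\right\}.$$
Here $r$ is the number of linear coordinates on which $p$ really depends, and $\tau$ is computed from the degrees of $p$ along lines. The first term is omitted if $r=m$, and both are omitted if $M(\bar x)$ is bounded. To our knowledge, neither this sufficient condition nor the matching counterexamples were known.

We use the spherical-radial representation, as in [11, 12]. Those papers control each direction of the sphere separately. This cannot give the exact order, since $\varphi$ may be smoother than its radial integrands (Section 4.1). We therefore also estimate the measure of the unfavourable directions. Three classical ideas enter the proof: Glaeser's inequality for nonnegative functions [4], the control of the coefficients of a convex polynomial by its values [1], and Schulz's multi-type of a convex function [8], which we use at infinity.

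Section 2 gives the setting and the results. Section 3 contains the proofs. Section 4 presents examples and the extension to the Gaussian law.

## 2 Order of differentiability under convex polynomial constraints

Throughout, $d\ge2$ is an even integer. Except in Section 4.3, $\xi$ is a non-degenerate Student vector with arbitrary centre and a real number $\nu>0$ of degrees of freedom.

**Assumptions 1 (convex polynomial families)**

(i) The polynomial $p$ on $\mathbb R^m$ is convex, has degree at most $d$, and takes a negative value.

(ii) The mapping $g$ is a *$C^N$ family through $p$*, with $N\ge2$. This means that $g(\bar x,\cdot)=p$, and that, for all $x$ in an open neighbourhood of $\bar x$, $g(x,\cdot)$ is a convex polynomial of degree at most $d$ whose coefficients are $C^N$ functions of $x$.

After an invertible affine change of variables, we may assume that $p(0)<0$ and that $\xi$ has density
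$$f(z)=c_f\,(1+|z-\mu|^2)^{-(\nu+m)/2} \tag{2}$$
for some $\mu\in\mathbb R^m$. We write $p_j(z)$ and $g_j(x,z)$ for the homogeneous parts of degree $j$ in $z$. For non-integer $s>0$, the class $C^s$ consists of the $C^{\lfloor s\rfloor}$ functions whose derivatives of order $\lfloor s\rfloor$ are locally Hölder with exponent $s-\lfloor s\rfloor$.

We first recall the result to be sharpened.

**Theorem 1 (Second-order differentiability, [12, Theorem 4])** *Let $\xi$ be centred. Let $g$ be $C^2$ and convex in $z$, with $g(\bar x,0)<0$. Assume that $|\nabla_xg|=O(|z|^\kappa)$ and $\|\nabla^2g\|=O(|z|^\ell)$ as $|z|\to\infty$, uniformly near $\bar x$. If $\ell+2\kappa<\nu-2$, then $\varphi$ is $C^2$ near $\bar x$.*

Under Assumptions 1 one has in general $\kappa=\ell=d$, which gives $\nu>3d+2$.

Our results involve the sets
$$E_j:=\{v\in\mathbb R^m:\ t\mapsto p(tv)\text{ has degree at most }j\},\qquad j=0,\dots,d.$$
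By convexity, $v\in E_j$ if and only if $p(tv)\le C(1+|t|)^j$ on $\mathbb R$ for some $C$. The inequality $p(z+z')\le\frac12p(2z)+\frac12p(2z')$ then shows that $E_j$ is a linear subspace, independent of the choice of origin. For $v\in E_1$, it also shows that $t\mapsto p(z+tv)$ lies below an affine function of slope $p_1(v)$. Hence
$$p(z+v)=p(z)+p_1(v)\qquad\text{for all }z\in\mathbb R^m,\ v\in E_1. \tag{3}$$

After a rotation, the canonical basis $u_1,\dots,u_m$ satisfies $E_j=\operatorname{span}\{u_i:d_i\le j\}$ for integers $d_1\ge\dots\ge d_m\ge0$. We call $(d_1,\dots,d_m)$ the *multi-type* of $p$. It is an affine invariant. We set
$$r:=\#\{i:d_i\ge1\},\qquad k:=\#\{i:d_i\ge2\},\qquad \theta:=\sum_{i\le r}\frac1{d_i},\qquad \tau:=r-\theta=\sum_{i\le k}\Big(1-\frac1{d_i}\Big).$$
Since $E_0=E_1\cap\ker p_1$, we have $r\in\{k,k+1\}$. The set $\{p\le0\}$ is bounded if and only if $k=m$. The critical order is $\alpha:=\min\{\alpha_0,\alpha_1\}$, where
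$$\alpha_0:=\begin{cases}\dfrac{2(\nu+r)}{d}&\text{if }r<m,\\ \infty&\text{if }r=m,\end{cases}\qquad\quad
\alpha_1:=\begin{cases}\dfrac{2(\nu+\tau)}{d-1}&\text{if }k<m,\\ \infty&\text{if }k=m.\end{cases}$$

Let $\sigma$ be the surface measure on $\mathbb S^{m-1}$ (the counting measure if $m=1$). For $x$ near $\bar x$ and $v\in\mathbb S^{m-1}$, put
$$\rho(x,v):=\sup\{t\ge0:g(x,tv)\le0\},\qquad e(x,v):=-\int_{\rho(x,v)}^\infty f(tv)\,t^{m-1}dt,$$
so that $\varphi=1+\int e\,d\sigma$. For a multi-index $\gamma$, let $e^\gamma:=\partial_x^\gamma e$ where $\rho<\infty$, and $e^\gamma:=0$ where $\rho=\infty$.

**Theorem 2 (Differentiability below the critical order)** *Under Assumptions 1, $\varphi$ is of class $C^s$ near $\bar x$ for every $s\in(0,\alpha)$ with $s\le N$. Moreover,*
$$\partial^\gamma\varphi(x)=\int_{\mathbb S^{m-1}}e^\gamma(x,v)\,d\sigma(v)\qquad\text{for }1\le|\gamma|\le s. \tag{4}$$

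We call $(p,d,\nu)$ *exceptional* if $d=2$ and either $\nu$ is an even integer, or $\nu$ is an odd integer and $r=m$. Outside these cases, Theorem 2 is optimal for every $p$. This is our main result.

**Theorem 3 (Optimality)** *Let $p$ satisfy Assumption 1(i), with $\{p\le0\}$ unbounded, and let $(p,d,\nu)$ be non-exceptional. There is a family through $p$ at $\bar x=0$, polynomial in $(x,z)\in\mathbb R^3\times\mathbb R^m$, such that on every neighbourhood of $0$:*

*(i) $\varphi$ is not of class $C^s$ for any $s>\alpha$;*

*(ii) $\varphi$ is not of class $C^\alpha$ if $\alpha$ is an integer.*

**Proposition 1 (Exceptional cases)** *Under Assumptions 1, if $(p,d,\nu)$ is exceptional, then $\varphi$ is $C^N$ near $\bar x$. It is analytic there if the coefficients of $g$ are analytic.*

We do not decide the Hölder endpoint $s=\alpha$ for non-integer $\alpha$. For integer orders, the three statements give a complete answer.

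**Corollary 1 (Exact criterion)** *Let $p$ satisfy Assumption 1(i) and let $j\ge1$ be an integer. Every $C^\infty$ family through $p$ has a probability function of class $C^j$ near $\bar x$ if and only if $j<\alpha$ or $(p,d,\nu)$ is exceptional. For $j=2$, the condition $j<\alpha$ reads*
$$\nu>d-r\ \text{ if }r<m,\qquad\text{and}\qquad \nu>d-1-\tau\ \text{ if }k<m. \tag{5}$$

## 3 Proof of the exact order of differentiability

Fix a small closed ball $B$ centred at $\bar x$ such that Assumption 1(ii) and $g(x,0)<0$ hold on the doubled ball $2B$. The letters $c,C$ denote positive constants. They may depend on $g$, $f$ and the orders of differentiation, but not on $x$, $v$ or the scale parameters introduced below.

On $2B$ we have $\rho\ge c$. By convexity, $g(x,tv)<0$ for $0\le t<\rho$ and $g(x,tv)>0$ for $t>\rho$. So $\rho$ is continuous with values in $(0,\infty]$.

### 3.1 Differentiability below the critical order

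For $q(t)=\sum_{j\le d}a_jt^j$, write $\|q\|=\sum_j|a_j|$. This norm is equivalent to the supremum norm on $[0,1]$. If $q$ is convex on $[0,1]$, then
$$\sum_{j\ge2}|a_j|\le C\,\big(q(1)-a_0-a_1\big), \tag{6}$$
because $q(t)-a_0-a_1t$ is nonnegative and nondecreasing on $[0,1]$. If in addition $q(0)\le0=q(1)$, then $-q'(1)\le q\le0$ on $[0,1]$, and therefore
$$\|q\|\le C\,q'(1). \tag{7}$$

When $\rho=\rho(x,v)$ is finite, we set
$$D(x,v):=\sum_{j=0}^d|g_j(x,v)|\,\rho^j,\qquad \Lambda(x,v):=\big(\rho^d/D\big)^{1/2}.$$
Applying (6) to $t\mapsto g(x,t\rho v)$ gives
$$c\le D\le C\rho,\qquad\text{hence}\qquad \Lambda\ge c. \tag{8}$$
The first lemma shows that the ray function is well behaved on the scale $1/\Lambda$.

**Lemma 1 (Scale of the ray function)** *There is $c_0>0$ with the following property. Let $x\in B$, $\rho=\rho(x,v)<\infty$ and $\Lambda=\Lambda(x,v)$. On the ball $|x'-x|\le c_0/\Lambda$, the function $\rho(\cdot,v)$ is $C^N$, and*
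$$|\rho(x',v)-\rho|\le\rho/2,\qquad |\partial^\gamma\rho(x',v)|\le C\rho\,\Lambda^{|\gamma|}\quad\text{for }|\gamma|\le N.$$

*Proof* By (8), there is $c_1>0$ such that $x+u/\Lambda\in2B$ for $|u|\le c_1$. Consider the convex polynomials
$$q_u(t):=D^{-1}g(x+u/\Lambda,\ t\rho v),\qquad D=D(x,v).$$
For $2\le j\le N$, the derivatives of order $j$ of $u\mapsto q_u$ have norm at most $C\rho^dD^{-1}\Lambda^{-j}=C\Lambda^{2-j}\le C$.

We now bound the first derivatives at $u=0$. For the constant and linear coefficients of $q_u$, they are at most $C\rho/(D\Lambda)=C\rho^{1-d/2}D^{-1/2}\le C$. For the remaining part $h_u(t):=q_u(t)-q_u(0)-tq_u'(0)$, we use Glaeser's argument. For $t\in[0,1]$ we have $h_u(t)\ge0$ and $h_0(t)\le\|q_0\|=1$. Taylor's formula gives
$$0\le h_u(t)\le1+\big\langle\nabla_uh_u(t)|_{u=0},\,u\big\rangle+C\qquad\text{for all }|u|\le c_1.$$
So this gradient is bounded, uniformly in $t\in[0,1]$. It follows that $u\mapsto q_u$ is bounded in $C^N$ on $|u|\le c_1$.

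The polynomial $q_0$ lies in the compact set
$$\mathcal K:=\{q:\ \deg q\le d,\ q\text{ convex on }[0,1],\ \|q\|=1,\ q(0)\le0=q(1)\},$$
on which $q'(1)\ge c$ by (7). By Rouché's theorem, every complex polynomial $q$ of degree at most $d$ in a fixed neighbourhood of $\mathcal K$ has exactly one root $S(q)$ in a fixed disc centred at $1$, of radius at most $1/2$. The function $S$ is holomorphic and real on real polynomials. Each of its derivatives is bounded on a smaller neighbourhood of $\mathcal K$.

For $c_0$ small and $|u|\le c_0$, uniqueness of the positive root gives $\rho(x+u/\Lambda,v)=\rho\,S(q_u)$. The chain rule concludes. ∎

Directions with large $\rho$ and small $D$ are thus the unfavourable ones. They are also rare.

**Lemma 2 (Measure of long directions)** *If $B$ is small enough, then for $x\in B$ and $R,T\ge c$,*
$$\sigma\{v:\ R\le\rho(x,v)<2R,\ D(x,v)\le T\}\le C\,R^{-r}\,T^{\theta}.$$
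*Moreover, whenever $\rho$ is finite, $D\ge c\rho$ if $r=m$, and $\rho\le C$ if $k=m$.*

*Proof* Let $1\le j\le d$. Every unit vector $v\in E_{j-1}^\perp$ satisfies $\sum_{i\ge j}|p_i(v)|>0$. By compactness, after shrinking $B$, we have $\sum_{i\ge j}|g_i(x,v)|\ge c$ for all such $v$ and all $x\in B$. Hence
$$Q_x(z):=\sum_{i\ge1}|g_i(x,z)|\ge c|z|^j\qquad\text{for }z\in E_{j-1}^\perp,\ |z|\ge1. \tag{9}$$
If $r=m$, take $j=1$ to get $D\ge c\rho$. If $k=m$, take $j=2$ to get $D\ge c\rho^2$, and then $\rho\le C$ by (8).

For the first assertion, consider
$$H_x(z):=g(x,z)+g(x,-z)-2g(x,0)+|g_1(x,z)|.$$
This function is convex and even, and $cQ_x\le H_x\le2Q_x$ by (6). The symmetric convex body $K:=\{|z|\le2R,\ H_x\le2T\}$ contains the segment $[0,Rv]$ for every $v$ in the set to be measured. So that set has measure at most $mR^{-m}\operatorname{vol}K$.

By John's theorem [6], there is a centred ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\sqrt m\,\mathcal E$. Let $a_1\le\dots\le a_m\le2R$ be its semi-axes. For $i\le r$, the space $E_{d_i-1}^\perp$ has dimension at least $i$, so it meets the span of the axes numbered $i,\dots,m$ nontrivially. It therefore contains a point of $K$ of norm at least $a_i$. By (9), $a_i\le CT^{1/d_i}$. Hence $\operatorname{vol}K\le CT^\theta R^{m-r}$. ∎

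Put $W_s:=\rho^{-\nu}\Lambda^s$ where $\rho<\infty$, and $W_s:=0$ elsewhere. When $k<m$, we also set
$$(\lambda,a):=\begin{cases}(d/2,\ \alpha_0)&\text{if }r<m,\\ ((d-1)/2,\ \alpha_1)&\text{if }r=m.\end{cases} \tag{10}$$

**Lemma 3 (Integration over directions)** *The following bounds hold uniformly in $x\in B$ and $M\ge1$.*

*(i) If $0\le s<\alpha$, then $\int W_s\,d\sigma\le C$, and $\int_{\rho\ge M}W_s\,d\sigma\le CM^{-\varepsilon}$ for some $\varepsilon>0$.*

*(ii) If $k<m$ and $s>\max\{a,2m\}$, then $\int_{\rho\le2M}W_s\,d\sigma\le CM^{\lambda(s-a)}$.*

*Proof* If $k=m$, the finite values of $\rho$ and $\Lambda$ are bounded, and (i) is clear. Let $k<m$. Splitting according to $T/2<D\le T$, Lemma 2 gives
$$\int_{R\le\rho<2R}W_s\,d\sigma\le C\sum_T R^{sd/2-\nu-r}\,T^{\theta-s/2}. \tag{11}$$
Here $T$ runs over the powers of $2$ in $[c,CR]$, or in $[cR,CR]$ when $r=m$.

The summand is monotone in $T$. At $T=R$ it equals $R^{(s-\alpha_1)(d-1)/2}$. If $r<m$, its value at $T=1$ is $R^{(s-\alpha_0)d/2}$. There are $O(\log(2+R))$ terms, so for $s<\alpha$ the sum is $O(R^{-\varepsilon})$. Summing over dyadic $R$ proves (i).

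In case (ii) we have $s>2\theta$. The sum in (11) is then geometric and dominated by its first term, which is $O(R^{\lambda(s-a)})$. Summing over dyadic $R\le2M$ proves (ii). ∎

*Proof (of Theorem 2)* Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $M\ge1$, define
$$\varphi_M(x):=\int_{g(x,z)\le0}\chi(|z|/M)f(z)\,dz=\int e_M(x,v)\,d\sigma(v),$$
where $e_M(x,v):=\int_0^{\rho(x,v)}\chi(t/M)f(tv)t^{m-1}dt$. The density satisfies
$$\big|\partial_t^i\big(f(tv)t^{m-1}\big)\big|\le Ct^{-\nu-1-i}\qquad\text{for }t\ge c. \tag{12}$$
The same bound holds with the factor $\chi(t/M)$ included, uniformly in $M$. If $\rho(x,v)<\infty$ and $|x'-x|\le c_0/\Lambda(x,v)$, Lemma 1 and the chain rule therefore give
$$|e^\gamma(x',v)|+|\partial^\gamma e_M(x',v)|\le C\,W_{|\gamma|}(x,v)\qquad\text{for }1\le|\gamma|\le N. \tag{13}$$

Near a point where $\rho>2M$, including $\rho=\infty$, the function $e_M$ does not depend on $x$. Near any other point the implicit function theorem applies. So the derivatives $\partial^\gamma e_M$ are jointly continuous, and $\varphi_M$ is $C^N$ with derivatives obtained under the integral. In particular,
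$$|\partial^\gamma\varphi_M(x)|\le C\int_{\rho\le2M}W_{|\gamma|}\,d\sigma\qquad\text{for }1\le|\gamma|\le N. \tag{14}$$

The difference $\partial^\gamma e_M-e^\gamma$ vanishes where $\rho<M$. By (13) and Lemma 3(i), $\partial^\gamma\varphi_M\to\int e^\gamma d\sigma$ uniformly on $B$ for $1\le|\gamma|\le s$. Since $\varphi_M\to\varphi$ uniformly, $\varphi$ is $C^{\lfloor s\rfloor}$ and (4) holds.

It remains to treat $s=j+\vartheta$ with $j$ an integer and $0<\vartheta<1$. Then $j+1\le N$. We claim that, for $|\gamma|=j$ and $x,x'\in B$,
$$|e^\gamma(x,v)-e^\gamma(x',v)|\le C|x-x'|^\vartheta\big(W_s(x,v)+W_s(x',v)\big).$$
If one of the two points has $\rho<\infty$ and $\Lambda|x-x'|\le c_0$, this follows from (13) at order $j+1$ and the mean value theorem.

Otherwise, each point has either $\rho=\infty$ or $\Lambda|x-x'|>c_0$. In the first case $e^\gamma=0$. In the second case $|e^\gamma|\le CW_j\le C|x-x'|^\vartheta W_s$, where for $j=0$ the first inequality comes directly from (12). This proves the claim. We integrate it using Lemma 3(i). ∎

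### 3.2 Construction of the counterexamples

We need the growth of the volume of sublevel sets. The argument is the counterpart at infinity of Schulz's decomposition [8]. By convention, $\mathbb R^0$ has volume $1$, and $t_+^0$ is the indicator of $t\ge0$.

**Lemma 4 (Volume of sublevel sets)** *Let $P$ be a convex polynomial on $\mathbb R^l$ whose multi-type has all entries $d_i\ge2$. Let $\theta'=\sum_i1/d_i$ and $V(T)=\operatorname{vol}\{P\le T\}$. Then $\{P\le T\}$ lies in the centred ball of radius $C\sqrt T$ for $T\ge1$, and $T^{-\theta'}V(T)\to V_\infty\in(0,\infty)$ as $T\to\infty$.*

*Proof* The case $l=0$ is trivial. For $l\ge1$, in adapted coordinates, convexity gives
$$-C(1+|y|)\le P(y)\le\frac1l\sum_iP(l\,y_iu_i)\le C\Big(1+\sum_i|y_i|^{d_i}\Big).$$
So the polynomials $P_T(y):=T^{-1}P(T^{1/d_1}y_1,\dots,T^{1/d_l}y_l)$ stay bounded on the unit cube as $T\to\infty$. Each coefficient of $P_T$ is a constant times a power of $T$, so $P_T$ converges to a polynomial $P_\infty$. The limit is convex and nonnegative, vanishes at $0$, and is multiplied by $T$ under the dilation $(y_i)\mapsto(T^{1/d_i}y_i)$.

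The zero set $Z$ of $P_\infty$ is convex. A polynomial that vanishes on a segment vanishes on the whole line, so $Z$ is a subspace. Being invariant under the dilations, $Z$ is the sum of its intersections with the spaces $\operatorname{span}\{u_i:d_i=j\}$. For $v\neq0$ in such a space, $P_\infty(v)$ is the leading coefficient of $t\mapsto P(tv)$, which is nonzero. Hence $Z=\{0\}$.

Thus $\{P_\infty\le1\}$ is compact, and $\{P_\infty=1\}$ is a null set. For large $T$, the convex sets $\{P_T\le1\}$ contain $0$ and avoid a fixed large sphere, so they are uniformly bounded. This gives the first assertion. Finally, $T^{-\theta'}V(T)=\operatorname{vol}\{P_T\le1\}\to\operatorname{vol}\{P_\infty\le1\}$ by dominated convergence. ∎

*Proof (of Theorem 3)* We use one family for each term in the definition of $\alpha$:
$$\begin{aligned}
&\text{(A), for }r<m:&& g(x,z)=p(z)+x_3^2\,(z_1^2+\dots+z_r^2)+x_2^2\,z_{r+1}^2+x_1^2\,z_{r+1}^d,\\
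&\text{(B), for }k<m:&& g(x,z)=p(z)-x_3\,z_{k+1}+x_2^2\,z_{k+1}^2+x_1^2\,z_{k+1}^d.
\end{aligned}$$
In (B), the sign of $u_{k+1}$ is chosen so that $p_1(u_{k+1})\le0$. Both families are convex in $z$ for every $x$.

We take (A) if $\alpha_0\le\alpha_1$, and (B) otherwise. Suppose that $d=2$ and $\nu$ is an integer. Since the data are not exceptional, $\nu$ is odd and $r<m$. Then $\alpha_0=\nu+r\le2\nu+k=\alpha_1$, so (A) is chosen. Thus:
$$\text{if }d=2,\text{ then }\nu/2\notin\mathbb Z\text{ in case (A), and }\nu\notin\mathbb Z\text{ in case (B).} \tag{15}$$

*Step 1: reduction.* Fix any $x_3>0$. It suffices to prove (i) and (ii) for $\varphi$ as a function of $(x_1,x_2)$ near $(0,0)$.

Let $l=r$ in case (A) and $l=k$ in case (B). By (3), $g$ depends only on $y=(z_1,\dots,z_l)$ and $t=z_{l+1}$. The marginal density of $(y,t)$ again has the form (2), with the same $\nu$. So we may assume that $m=l+1$. Dividing $g$ by a positive constant and rescaling $(x_1,x_2)$, we obtain
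$$g=P(y)-bt+x_2^2t^2+x_1^2t^d,\qquad b=0\text{ in (A)},\quad b=1\text{ in (B)}.$$
Here $P$ satisfies the hypothesis of Lemma 4 and $P(0)<0$. In case (B), $\theta'=l-\tau$.

For this reduced family, the pair $(\lambda,a)$ of (10) satisfies
$$\lambda=\tfrac d2,\quad\lambda a=\nu+l\quad\text{in (A)};\qquad\quad \lambda=\tfrac{d-1}2,\quad\lambda a=\nu+l-\theta'\quad\text{in (B)}.$$
So $a$ equals the critical order $\alpha$ of the original polynomial. For large $R$ and $u\in[0,1]$, define
$$x^R(u):=\begin{cases}(uR^{-\lambda},\,R^{-1})&\text{in (A)},\\ (uR^{-\lambda},\,R^{-1/2})&\text{in (B)},\end{cases}\qquad \Phi_R(u):=R^{\lambda a}\,\varphi(x^R(u)).$$
Fix an integer $j>\nu+m$, and put $N=2j$, so that $N>\max\{a,2m\}$. For $\delta\in(0,1)$, the splitting $\varphi=\varphi_{\delta R}+(\varphi-\varphi_{\delta R})$ gives $\Phi_R=\Phi_R^{\rm in}+\Phi_R^{\rm out}$.

*Step 2: the inner part.* Apply (14) and Lemma 3(ii) to the reduced family. For all large $R$,
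$$\big|(\Phi_R^{\rm in})^{(N)}(u)\big|\le CR^{\lambda a-\lambda N}(\delta R)^{\lambda(N-a)}=C\delta^{\lambda(N-a)}, \tag{16}$$
with $C$ independent of $\delta$, $R$ and $u$.

*Step 3: the outer part.* Put $t=Rw$. The constraint becomes
$$P(y)\le-w^2-u^2w^d\quad\text{in (A)},\qquad\quad P(y)\le R\,(w-w^2-u^2w^d)\quad\text{in (B)}.$$
By Lemma 4, $P$ is bounded below, and feasible points satisfy $|w|\le C$ and $|y|\le C\sqrt R$. Uniformly on the feasible set, as $R\to\infty$,
$$R^{\nu+m}\big(1-\chi(|z|/(\delta R))\big)f(z)=c_f\big(1-\chi(|w|/\delta)\big)|w|^{-\nu-m}+o(1).$$
Integration in $y$ produces the factor $V(-w^2-u^2w^d)$ in case (A). In case (B) it produces $V(R(w-w^2-u^2w^d))$. After division by $R^{\theta'}$, the latter converges boundedly and almost everywhere to $V_\infty(w-w^2-u^2w^d)_+^{\theta'}$.

In case (A), take $w^2$ as the new variable. In both cases we obtain $\Phi_R^{\rm out}(u)\to\Psi_\delta(u^2)$, where
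$$\Psi_\delta(\varepsilon):=\int_0^\infty\omega_\delta(w)\,w^{-\beta-1}\,Y(w+\varepsilon w^h)\,dw,$$
with the following data.

| | $\beta$ | $h$ | $Y(w)$ | $\omega_\delta(w)$ |
|---|---|---|---|---|
| (A) | $(\nu+l)/2$ | $d/2$ | $c_fV(-w)$ | $1-\chi(\sqrt w/\delta)$ |
| (B) | $\nu+l-\theta'$ | $d-1$ | $c_fV_\infty(1-w)_+^{\theta'}$ | $1-\chi(w/\delta)$ |

On $[0,\infty)$, the function $Y$ is bounded, nonnegative, compactly supported and positive near $0$. We have $j>\beta$, and $|\omega_\delta^{(i)}(w)|\le Cw^{-i}$ uniformly in $\delta$.

Taking $w+\varepsilon w^h$ as the variable writes $\Psi_\delta(\varepsilon)$ as the integral of $Y$ against a kernel that is smooth in both arguments and vanishes for small values of this variable. Hence $\Psi_\delta$ is smooth on $[0,\infty)$, and
$$\Psi_\delta^{(j)}(0)=(-1)^j\int_0^\infty Y(w)\,\big(\omega_\delta(w)\,w^{hj-\beta-1}\big)^{(j)}dw. \tag{17}$$
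Indeed, for smooth compactly supported $Y$, formula (17) follows by differentiating and integrating by parts. This identifies the $j$-th derivative of the kernel at $\varepsilon=0$, and the kernel does not depend on $Y$.

*Step 4: the quantity (17) has a nonzero limit as $\delta\to0$.* If $d\ge4$, then $h\ge2$ and $(h-1)j>\beta$. By dominated convergence, the limit is
$$(-1)^j\prod_{i=1}^j(hj-\beta-i)\int_0^\infty Y(w)\,w^{(h-1)j-\beta-1}dw\neq0.$$

If $d=2$, then $h=1$ and $P$ is a quadratic with positive definite Hessian. In both cases $Y(w)=c\,(w_0-w)_+^{l/2}$ for some $w_0>0$. Choose a smooth $\psi$, equal to $1$ near $0$ and supported in $[0,w_0)$. In (17), write $Y=\psi Y+(1-\psi)Y$ and integrate the first part by parts. The limit is
$$J(\beta):=\int_0^\infty(\psi Y)^{(j)}\,w^{j-\beta-1}dw+(-1)^j\int_0^\infty(1-\psi)Y\,\big(w^{j-\beta-1}\big)^{(j)}dw.$$
With $Y$ fixed, $J$ is holomorphic on $\operatorname{Re}\beta<j$. For real $\beta<0$, we can integrate back by parts with no boundary terms. Euler's Beta integral then gives
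$$J(\beta)=(-1)^j\,\frac{\Gamma(j-\beta)}{\Gamma(-\beta)}\int_0^\infty Y(w)\,w^{-\beta-1}dw=(-1)^jc\,w_0^{l/2-\beta}\,\frac{\Gamma(j-\beta)\,\Gamma(l/2+1)}{\Gamma(l/2+1-\beta)}.$$
By analytic continuation, $J$ equals the last expression on the whole half-plane. For our value of $\beta$, the argument $l/2+1-\beta$ is $1-\nu/2$ in case (A) and $1-\nu$ in case (B). By (15), it is not a pole of $\Gamma$. So $J(\beta)\ne0$.

*Step 5: conclusion.* Suppose that, near $(0,0)$, $\varphi$ is $C^s$ for some $s>a$, or is $C^a$ with $a$ an integer. Let $\Delta_\eta^N$ denote the $N$-th forward difference with step $\eta$. Since $N>a$, in the variable $x_1$ we have $\Delta_\eta^N\varphi=o(\eta^a)$ as $\eta\to0$, uniformly near $(0,0)$.

Hence, for each fixed $\eta\in(0,1/N]$, we have $\Delta_\eta^N\Phi_R(0)\to0$ as $R\to\infty$. By (16) and Step 3,
$$\big|\Delta_\eta^N\big[u\mapsto\Psi_\delta(u^2)\big](0)\big|\le C\eta^N\delta^{\lambda(N-a)}.$$
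Dividing by $\eta^N$ and letting $\eta\to0$ gives
$$\frac{(2j)!}{j!}\,\big|\Psi_\delta^{(j)}(0)\big|\le C\delta^{\lambda(N-a)}.$$
The right-hand side tends to $0$ with $\delta$. This contradicts Step 4. ∎

### 3.3 The exceptional cases

The poles of the Gamma function met in Step 4 reflect a true cancellation. A dependence on the parity of $\nu$ is familiar from closed formulas for Student probabilities [3].

*Proof (of Proposition 1)* Here we translate so that $\mu=0$. Then $\xi$ has the law of $G/S$, where $G$ is standard Gaussian and $S>0$ is independent of $G$, with density proportional to $s^{\nu-1}e^{-s^2/2}$.

Write $g(x,z)=(z,1)^{\mathsf T}Q(x)(z,1)$ with $Q(x)$ symmetric. For $x$ near $\bar x$, the quadratic form $Q(x)$ in the variables $(z,s)$ takes a negative value, and by convexity it is nonnegative on the hyperplane $s=0$. So it has exactly one negative eigenvalue, counted with multiplicity.

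The least eigenvalue remains simple for all symmetric $Q$ near $Q(\bar x)$. Hence there are an orthogonal matrix $O$ and a symmetric matrix $\Omega$, both analytic in $Q$, such that $O^{\mathsf T}QO$ is a positive multiple of $\operatorname{diag}(\Omega,-1)$. We have $\Omega\succeq0$ when $Q=Q(x)$.

Put $(z,s)=O(y,u)$, and write $s=\langle b,y\rangle+b_0u$. The form $Q(x)$ is negative exactly on the two convex cones $\pm u>\sqrt{y^{\mathsf T}\Omega y}$, and $s$ does not vanish on them. We choose the sign of the last column of $O$ so that $b_0>0$. Since the zero set of the form is a null set,
$$\varphi(x)=c\int_{\mathbb R^m}\int_{\sqrt{y^{\mathsf T}\Omega y}}^\infty\big(\langle b,y\rangle+b_0u\big)^{\nu-1}e^{-(|y|^2+u^2)/2}\,du\,dy.$$
As $\nu$ is an integer, we expand the power into monomials $y^\gamma u^i$ with $|\gamma|+i=\nu-1$. Those with $|\gamma|$ odd integrate to zero.

If $\nu$ is even, only odd $i$ remain. The integral of $u^ie^{-u^2/2}$ is then a polynomial in $y^{\mathsf T}\Omega y$ times $e^{-y^{\mathsf T}\Omega y/2}$. The resulting Gaussian integrals are analytic on the open set $\Omega\succ-I$.

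If $r=m$, then $Q(\bar x)$ is nonsingular. Indeed, a kernel vector $(z,s)$ with $s\ne0$ would make $z/s$ a minimizer of $p$ with value $0$, and a kernel vector $(z,0)$ has $z\in E_0=\{0\}$. So $\Omega\succ0$. The substitution $y=u\,\Omega^{-1/2}y'$ turns the integral of each monomial into a constant times
$$(\det\Omega)^{-1/2}\int_{|y'|<1}(\Omega^{-1/2}y')^\gamma\,\big(1+y'^{\mathsf T}\Omega^{-1}y'\big)^{-(m+\nu)/2}dy',$$
which is analytic on $\Omega\succ0$.

In both cases, $\varphi$ is the composition of $x\mapsto Q(x)$ with a function analytic near $Q(\bar x)$. ∎

## 4 Examples and extensions

### 4.1 Quartic constraints and the effect of dimension

Take $m=d=4$. For general quartic families, Theorem 1 requires $\nu>14$. Corollary 1 gives the following exact conditions.

| $p(z)$ | multi-type | $\alpha$ | all families give $\varphi\in C^2$ iff |
|---|---|---|---|
| $-1$ | $(0,0,0,0)$ | $\nu/2$ | $\nu>4$ |
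| $z_1-1$ | $(1,0,0,0)$ | $\min\{\frac{\nu+1}2,\frac{2\nu}3\}$ | $\nu>3$ |
| $z_1^2+z_2^2+z_3^2-1$ | $(2,2,2,0)$ | $\min\{\frac{\nu+3}2,\frac{2\nu+3}3\}$ | $\nu>3/2$ |
| $z_1^4+z_2^4+z_3^4-1$ | $(4,4,4,0)$ | $\min\{\frac{\nu+3}2,\frac{4\nu+9}6\}$ | $\nu>1$ |
| $z_1^4+z_2^4+z_3^4-z_4-1$ | $(4,4,4,1)$ | $\frac{4\nu+9}6$ | $\nu>3/4$ |

In general $r\ge k$ and $\tau\ge k/2$. By (5), **if $k\ge2d-2$, then $\varphi$ is $C^2$ for every $\nu>0$**, even when $\xi$ has no mean.

This gain is invisible along a single direction. Let $\mu=0$, $m=k+1$ and $g(x,z)=z_1^2+\dots+z_k^2+x^2z_m^d-1$. In the direction $u_m$ we have $\rho=|x|^{-2/d}$, so $e(x,u_m)\sim-c|x|^{2\nu/d}$ as $x\to0$. For $\nu<d$, this integrand is not twice differentiable at $0$, whatever the value of $k$.

### 4.2 Sampling the Hessian

For $\mu=0$ and $|\gamma|=2$, formula (4) is the spherical integral that [12] proposes to evaluate by Deák's sampling scheme [2]. By (13), its squared integrand is at most $C\rho^{-2\nu}\Lambda^4$. Apply Lemma 3(i) with $s=4$ and with $2\nu$ in place of $\nu$. It shows that the variance of one uniformly sampled direction is bounded near $\bar x$ as soon as
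$$\nu>d-r/2\ \text{ if }r<m,\qquad\text{and}\qquad\nu>d-1-\tau/2\ \text{ if }k<m.$$
In particular, $\nu>d$ suffices. We do not claim that this variance condition is necessary.

### 4.3 Optimal regularity with the Gaussian law

For the Gaussian law all derivatives exist, and the question becomes how fast they grow. A smooth function is *Gevrey of order $s$* near $\bar x$ if $|\partial^\gamma\varphi|\le C^{|\gamma|+1}(|\gamma|!)^s$ on a neighbourhood of $\bar x$, with $C$ independent of $\gamma$.

**Theorem 4 (Gevrey regularity)** *Let $\xi$ be a non-degenerate Gaussian vector, and let Assumptions 1 hold with analytic coefficients. Then $\varphi$ is Gevrey of order $1+d/4$ near $\bar x$, and of order $1+(d-1)/4$ if $r=m$. Neither order can be lowered in general, already for $n=m=1$ and polynomial $g$.*

*Proof* We normalize so that $p(0)<0$ and $f(z)=c\,e^{-|z-\mu|^2/2}$. This density satisfies (12) for every $\nu$. The proof of Theorem 2 uses no other estimate on $f$, so $\varphi$ is $C^\infty$ in the interior of $B$, and (4) holds for all $\gamma\ne0$.

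Shrink $B$ so that the coefficients extend holomorphically to a neighbourhood of the complex ball corresponding to $2B$. In the proof of Lemma 1, the bound on the second derivatives of $q_u$ then holds for complex $u$. Hence $\rho\,S(q_u)$ extends $\rho(\cdot,v)$ holomorphically to $|x'-x|\le c_0/\Lambda$, with values in the disc $|t-\rho|\le\rho/2$.

On this disc $\operatorname{Re}t^2\ge\rho^2/8$, so the extension of $e(\cdot,v)$ is bounded by $Ce^{-c\rho^2}$. By (8) and Lemma 2, $\Lambda\le C\rho^\lambda$, with $\lambda=d/2$ in general and $\lambda=(d-1)/2$ if $r=m$. For $|\gamma|=j$, Cauchy's estimates give, with constants independent of $j$,
$$|e^\gamma(x,v)|\le C^{j+1}\,j!\,\rho^{\lambda j}e^{-c\rho^2}\le C'^{\,j+1}(j!)^{1+\lambda/2}.$$
Integration over the sphere proves the two upper bounds.

For optimality, recall that a function of Gevrey order $s>1$ whose derivatives all vanish at $0$ is $O(\exp(-c|x|^{-1/(s-1)}))$. This follows by optimizing the order in Taylor's formula. Let $\xi$ be standard normal.

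For $g=x^2z^d-1$, we have $1-\varphi(x)=2\,\mathbb P[\xi>|x|^{-2/d}]$. This function vanishes to infinite order at $0$ and exceeds $\exp(-|x|^{-4/d})$ for small $x\neq0$. So $s\ge1+d/4$.

For $g=x^2z^d-z-1$, we have $r=m$. The negative root is analytic in $x$ near $0$, and the positive root $\rho_+$ is asymptotic to $|x|^{-2/(d-1)}$. Thus $\varphi$ differs from an analytic function by $\mathbb P[\xi>\rho_+]$. The same argument gives $s\ge1+(d-1)/4$. ∎
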